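# Mixing Classifiers in Closed Loop to Certify All Mixing Weights at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing the output probabilities of a standard and a robust classifier gives certified robustness without further training. However, the existing certificate covers a single mixing weight, which must be fixed in advance, must exceed one half, and costs accuracy even when no attack occurs. In this work, we select the weight by feedback from the unlabeled input stream. The resulting classifier keeps the per-input certificate of any nominal weight and, with high probability, reproduces every nominal prediction on clean data. The nominal weight may be zero. Under arbitrary adaptive attacks, the number of additional errors is at most $4/3$ times the bound for the best weight in hindsight, plus a sublinear term. We prove that this constant is optimal, as is the whole trade-off curve on which it lies, and that no classifier without memory has such a guarantee. We also determine the exact per-input radius for randomized smoothing base models.

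## 1 Introduction

Neural classifiers increasingly serve as perception modules in control systems, where they process long streams of measurements. Small, deliberately chosen perturbations can change their predictions (Szegedy et al., 2014). Certified defenses such as randomized smoothing (RS) rule this out within a computable radius (Cohen et al., 2019; Salman et al., 2019), but they are less accurate during ordinary operation.

Bai, Anderson, and Sojoudi (2024a) address this problem by mixing a standard model $g$ and a robust model $h$ with weights $1-\alpha$ and $\alpha$. Their main result is a certified radius for the mixture when $h$ is Lipschitz or built via RS. The radius can be positive only for $\alpha>\frac12$. It grows with $\alpha$, and so does the fraction $\nu_\alpha$ of clean inputs on which $g$ is overruled. Later compositions improve this exchange, but they still treat each input in isolation. On some distributions, every such classifier loses all robustness as its clean accuracy approaches one (Tsipras et al., 2019).

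This work strengthens the certificate so that one classifier benefits from all weights simultaneously. Over $T$ inputs, let $A_\alpha$ count the attacked inputs that the certificate for weight $\alpha$ does not cover. Fixing $\alpha$ bounds the errors added to those of $g$ on unattacked inputs by about $A_\alpha+T\nu_\alpha$. For any $s\in(0,1]$, we construct a closed-loop mixed classifier that matches $g$ on clean streams and, under any attack, adds at most

$$
\inf_{\alpha\in[0,1]}\Big[(1+s)A_\alpha+\frac{(1+s)^2}{4s}\,T\nu_\alpha\Big]+O_s\big(\sqrt{T\log T}\big)
$$

errors with high probability (Theorem 8). At $s=\frac13$, both coefficients equal $\frac43$. No procedure improves this curve of coefficients (Theorem 9). When started from a mixture instead of $g$, the classifier also retains the per-input radius of that mixture, which we enlarge to its exact value for RS (Theorem 2).

The classifier receives no labels and is told neither which inputs are attacked nor by how much. It does require independent clean data and a supply of unlabeled clean inputs. The guarantee for weights other than the nominal one concerns the total number of errors, not each individual input.

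## 2 Background and related works

### 2.1 Notations

We write $[c]=\{1,\dots,c\}$ and $(v)_+=\max\{v,0\}$. The indicator of a set $G$ is $\mathbb I_G$, and $\Phi$ is the standard normal distribution function. Clean labeled data follow a distribution $\mathcal D$ on $\mathbb R^d\times[c]$ with input marginal $\nu$.

The base models $g,h:\mathbb R^d\to[0,1]^c$ are measurable and return probability vectors. Nothing else is assumed about $g$. For $\alpha\in[0,1]$, let

$$
h^\alpha=(1-\alpha)g+\alpha h,\qquad f_\alpha(z)=\arg\max_i h^\alpha_i(z),
$$

with ties broken toward the smallest index. Thus $f_0$ and $f_1$ are the predictions of $g$ and $h$.

### 2.2 Related Defenses and Online Methods

Adaptive smoothing (Bai et al., 2024b) learns an input-dependent weight, and MixedNUTS (Bai et al., 2024c) transforms the logits before mixing. ACES (Horváth et al., 2022), cascaded smoothing (Jeong and Shin, 2023), and dual RS (Sun et al., 2025) route each input among several models. Other work tightens RS certificates with additional statistics (Kumar et al., 2020; Mohapatra et al., 2020). All of these classifiers are memoryless, so the separation in Section 4 applies to them.

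The closest defenses inspect a batch of test inputs. Zhang et al. (2025) use a two-sample test to decide whether to denoise the batch, and evaluate the defense empirically. Montasser et al. (2022) give transductive guarantees for a known perturbation set. Goldwasser et al. (2020) compare test inputs with clean inputs to decide where to abstain, and we borrow the idea of that comparison. Online abstention under injected inputs has been studied with label feedback (Goel et al., 2023; Blanchard et al., 2026). In comparison, our classifier answers every input immediately and never observes a label.

Our analysis uses the approachability principle of Blackwell (1956), the multiplicative update of Cesa-Bianchi et al. (2007), and experts that are active on only part of the domain (Freund et al., 1997). To our knowledge, the label-free feedback signal below and the optimal curve it attains are new.

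### 2.3 The Mixed Classifier with a Fixed Weight

Bai et al. (2024a) consider two types of robust base models.

**Assumption 1.** Each $h_i$ is $L_i$-Lipschitz in the $\ell_p$ norm, with $L_i>0$.

**Assumption 2.** The norm is $\ell_2$, and $h(x)=\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I_d)}[\bar h(x+\xi)]$. Here $\bar h$ is measurable and returns probability vectors, and no $\bar h_i$ is almost everywhere $0$ or almost everywhere $1$.

Let $\alpha>\frac12$ and $\mu=\frac{1-\alpha}{\alpha}$, and let $y,y'$ be the top two classes of $h(x)$. Under the respective assumptions, they certify the prediction $y$ within the radii

$$
\min_{i\ne y}\frac{h_y(x)-h_i(x)-\mu}{L_y+L_i}, \tag{1}
$$

$$
\frac\sigma2\Big(\Phi^{-1}\big(\alpha h_y(x)\big)-\Phi^{-1}\big(\alpha h_{y'}(x)+1-\alpha\big)\Big). \tag{2}
$$

Both rest on the following lemma, which we state with a strict inequality to exclude ties.

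**Lemma 1 (Bai et al., 2024a).** *If $h_y(z)-h_i(z)>\mu$ for all $i\ne y$, then $y$ is the unique maximizer of both $h(z)$ and $h^\alpha(z)$.*

*Proof.* We have $\mu\ge0$ and $h^\alpha_y(z)-h^\alpha_i(z)>-(1-\alpha)+\alpha\mu=0$. ∎

Under Assumption 1, the hypothesis holds at every $z$ whose distance from $x$ is less than (1).

## 3 Using Feedback to Select the Mixing Weight

At each step $t\in[T]$, a pair $(x_t,y_t)\sim\mathcal D$ is drawn independently of the past. The attacker sees this pair, the models, and the entire past, including the state of the classifier. It then chooses a perturbation $\delta_t$ of any size. The step is *attacked* if $\delta_t\ne0$. The classifier receives $z_t=x_t+\delta_t$ and predicts using a fresh random coin. It also draws a fresh unlabeled reference input $\tilde x_t\sim\nu$.

Fix a nominal weight $\alpha_0\in[0,1]$, a parameter $s\in(0,1]$, and a failure probability $\rho\in(0,1)$. Define

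$$
\beta=\frac{(1+s)^2}{4s}\ge1,\qquad \Omega=\{z:f_{\alpha_0}(z)\ne f_1(z)\}.
$$

A *gate* is a measurable subset of $\Omega$, viewed as a proposal for where $h$ should take over. For now, let $G_1,\dots,G_m$ be arbitrary gates. We form $2m+1$ experts, each a pair $(G_k,H_k)$ of disjoint sets:

$$
(G_0,H_0)=(\emptyset,\Omega),\qquad H_k=\Omega\setminus G_k,\qquad (G_{m+k},H_{m+k})=(G_k,\emptyset),\qquad k\in[m].
$$

Expert $k$ votes for the robust model on $G_k$ and for the nominal model on $H_k$. Set

$$
\Lambda=\log\frac{8mT}{s\rho},\qquad \eta=\frac{\min\{1/2,\sqrt{\Lambda/T}\}}{\beta+2}.
$$

The initial scores are $w_{1,0}=1$ and $w_{1,k}=2e^{-\Lambda}$ for $k\ge1$. The latter sum to $s\rho/(2T)$.

At step $t$, the odds in favor of the robust model are

$$
\omega_t(z)=\frac{\sum_k w_{t,k}\,\mathbb I_{G_k}(z)}{\sum_k w_{t,k}\,\mathbb I_{H_k}(z)}\quad\text{for }z\in\Omega,
$$

and $\omega_t(z)=0$ elsewhere. Define the functions

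$$
a_t=\frac{s}{\max\{s,\omega_t\}},\qquad u_t=\omega_ta_t=\min\{s,\omega_t\}.
$$

The **closed-loop mixed classifier** predicts $f_{\alpha_0}(z_t)$ with probability $a_t(z_t)$, and predicts $f_1(z_t)$ otherwise. It then updates the scores by

$$
w_{t+1,k}=w_{t,k}(1+\eta\ell_{t,k}),\qquad \ell_{t,k}=\phi_{t,k}(z_t)+\psi_{t,k}(\tilde x_t), \tag{3}
$$

where

$$
\phi_{t,k}=a_t\mathbb I_{G_k}-u_t\mathbb I_{H_k},\qquad
\psi_{t,k}=\big((1-2a_t)_+-\beta\big)\mathbb I_{G_k}+(1-a_t+u_t)\mathbb I_{H_k}.
$$

Since $\phi_{t,k}\in[-s,1]$ and $\psi_{t,k}\in[-\beta,2]$, we have $|\ell_{t,k}|\le\beta+2$. Hence $|\eta\ell_{t,k}|\le\frac12$, and all scores stay positive.

Intuitively, a gate gains influence when incoming inputs land in it more often than reference inputs do. The reference input stands in for the clean input $x_t$, which the classifier cannot see.

### 3.1 The Exact Certified Radius at a Fixed Weight

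We first sharpen the per-input radius that the closed-loop classifier will inherit.

**Theorem 2.** *Suppose that Assumption 2 holds, $\alpha\in(\frac12,1]$, and $h_y(x)-h_{y'}(x)>\mu$. Let $r>0$ be the unique solution of*

$$
\Phi\Big(\Phi^{-1}(h_y(x))-\frac r\sigma\Big)-\Phi\Big(\Phi^{-1}(h_{y'}(x))+\frac r\sigma\Big)=\mu. \tag{4}
$$

*Then the hypothesis of Lemma 1 holds whenever $\|z-x\|_2<r$. No larger radius for $f_\alpha$ can be certified from $g(x)$ and $h(x)$ alone. If $\alpha<1$, then $r$ strictly exceeds (2).*

The proof is in Appendix A. Validity follows directly from the standard RS bound, which Kumar et al. (2020) also apply to confidence thresholds.

For $\alpha<1$, the radius (2) is always below $\sigma\Phi^{-1}(\alpha)$, whereas the solution of (4) diverges as $h_y(x)\to1$. For example, with $\alpha=0.76$ and $h(x)=(0.999,0.001)$, the radius increases from $0.70\sigma$ to $2.68\sigma$.

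From now on, $r^\alpha(x)$ denotes (1) under Assumption 1 and the solution of (4) under Assumption 2. We set $r^\alpha(x)=0$ if $\alpha\le\frac12$ or $h_y(x)-h_{y'}(x)\le\mu$.

### 3.2 Theoretical Certificate for All Weights

Let $N$ be the number of errors of the closed-loop classifier. Let $N_0$ be the number of unattacked steps on which $f_{\alpha_0}$ errs. We analyze arbitrary gates first and then specialize to mixing weights.

**Definition 3.** Step $t$ is *protected* by a gate $G$ if $f_1(z_t)=y_t$ and either $z_t\in G$ or $z_t\notin\Omega$. Let $U(G)$ count the steps not protected by $G$, and let $A(G)$ count the attacked steps among them.

**Lemma 4.** *For all $t$ and $z$, it holds that $\sum_kw_{t,k}\phi_{t,k}(z)=0$ and $\sum_kw_{t,k}\psi_{t,k}(z)\le0$.*

*Proof.* Both sums vanish outside $\Omega$. Fix $z\in\Omega$, drop the arguments, and divide both sums by $\sum_kw_{t,k}\mathbb I_{H_k}(z)>0$. The first becomes $\omega a-u=0$. The second becomes

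$$
\omega\big((1-2a)_+-\beta\big)+1-a+u.
$$

If $\omega\le s$, then $a=1$ and $u=\omega$, so this equals $\omega(1-\beta)\le0$. If $\omega>s$, then $u=s$ and $\omega=s/a$. Multiplying by $a$ gives

$$
s(1-2a)_++a(1+s-a)-s\beta=\max\big\{a(1+s-a),\,(1-a)(s+a)\big\}-\frac{(1+s)^2}{4}.
$$

In each product the two factors sum to $1+s$, so the right-hand side is nonpositive. ∎

Thus the total score never increases, whatever the attacker does. The next lemma shows that the feedback stays inactive on clean data.

**Lemma 5.** *If no step is attacked, then with probability at least $1-\rho$ the prediction is $f_{\alpha_0}(x_t)$ for every $t\in[T]$.*

*Proof.* Let $V_t=\sum_{k\ge1}w_{t,k}$. Let $\tau$ be the first $t\in[T]$ with $V_t>s/(2T)$, or $T+1$ if there is none.

We have $u_t\le\omega_t\le V_t/w_{t,0}$ and $\psi_{t,0}\ge0$, so (3) gives $w_{t+1,0}\ge w_{t,0}-\eta V_t$. Therefore, for $t<\tau$, we have $w_{t,0}\ge\frac12$ and $\omega_t\le2V_t\le s$ everywhere. This means that $a_t\equiv1$.

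When $a_t\equiv1$, we have $\phi_{t,k}+\psi_{t,k}=(1-\beta)\mathbb I_{G_k}\le0$. Given the past, both $z_t=x_t$ and $\tilde x_t$ have law $\nu$, so $\ell_{t,k}$ has nonpositive conditional mean. Hence $V_{\min\{t,\tau\}}$ is a nonnegative supermartingale starting at $s\rho/(2T)$. Ville's maximal inequality gives $\mathbb P[\tau\le T]\le\rho$. ∎

The key step is to show that the observable signal $\ell_{t,k}$ controls the unobservable errors.

**Lemma 6.** *For every attack, with probability at least $1-\rho/4$, all $G\in\{G_1,\dots,G_m\}$ satisfy*

$$
N\le\min\big\{N_0+(1+s)A(G),\ U(G)\big\}+\beta T\nu(G)+11\beta\sqrt{T\Lambda}.
$$

*Proof.* If $T<4\Lambda$, then the last term exceeds $T$ and the claim is trivial. Assume that $T\ge4\Lambda$.

By Lemma 4, the total score is always at most $2$. Hence $\prod_t(1+\eta\ell_{t,k})\le e^\Lambda$ for every $k\ge1$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, we obtain

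$$
\sum_t\ell_{t,k}\le\frac\Lambda\eta+\eta(\beta+2)^2T=2(\beta+2)\sqrt{T\Lambda}. \tag{5}
$$

Next, we assign each step a charge $C_{t,k}$.

- For $k\in[m]$, the charge is $1+s$ if the step is attacked and not protected by $G_k$. It is $1$ if the step is unattacked and $f_{\alpha_0}$ errs, and $0$ otherwise. These charges sum to $N_0+(1+s)A(G_k)$.
- For $k>m$, the charge is $1$ if the step is not protected by $G_k$, and $0$ otherwise. These charges sum to $U(G_k)$.

Let $I_t$ indicate an error at step $t$, and let $e_t$ be the mean of $I_t$ over the current coin. Define $\chi_{t,k}=\psi_{t,k}+\beta\mathbb I_{G_k}$, which takes values in $[0,2]$. We claim that

$$
e_t-C_{t,k}\le\phi_{t,k}(z_t)+\chi_{t,k}(x_t). \tag{6}
$$

The following cases are exhaustive.

1. *The step is protected.* If $z_t\notin\Omega$, then both candidate predictions are correct and $e_t=0=\phi_{t,k}(z_t)$. If $z_t\in G_k$, then only the nominal prediction is wrong and $e_t=a_t(z_t)=\phi_{t,k}(z_t)$.
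2. *The step is unprotected and $k>m$.* The left-hand side is at most $0$. Since $H_k=\emptyset$, the right-hand side is nonnegative.
3. *The step is unprotected and attacked, and $k\le m$.* The left-hand side is at most $-s$, and $-s\le\phi_{t,k}(z_t)$.
4. *The step is unattacked and $k\le m$.* Then $z_t=x_t$. Writing $a=a_t(x_t)$, the left-hand side is at most $1-a$. The right-hand side equals $a+(1-2a)_+\ge1-a$ on $G_k$, and equals $1-a$ on $H_k$. Outside $\Omega$, it equals $0=1-a$.

This proves (6). Subtracting $\ell_{t,k}+\beta\nu(G_k)$ from both sides and adding $I_t-e_t$ gives

$$
I_t-C_{t,k}-\beta\nu(G_k)-\ell_{t,k}\le(I_t-e_t)+\chi_{t,k}(x_t)-\psi_{t,k}(\tilde x_t)-\beta\nu(G_k). \tag{7}
$$

The functions $\chi_{t,k}$ and $\psi_{t,k}$ are determined before step $t$. Given that past, $x_t$ and $\tilde x_t$ both have law $\nu$. The right-hand side of (7) therefore has conditional mean zero. It also lies in a fixed interval of length $\beta+6$.

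By the Azuma–Hoeffding inequality, its sum over $t$ exceeds $(\beta+6)\sqrt{T\Lambda/2}$ with probability at most $e^{-\Lambda}$. A union bound over $k\in[2m]$ gives failure probability at most $2me^{-\Lambda}\le\rho/4$. Summing (7) and applying (5) completes the proof, because $2(\beta+2)+(\beta+6)/\sqrt2\le11\beta$. ∎

We now choose gates that represent the mixing weights. For each $z$, the weights $\alpha\in[\alpha_0,1]$ for which the class $f_{\alpha_0}(z)$ maximizes $h^\alpha(z)$ are described by weak affine inequalities. They therefore form an interval $[\alpha_0,\alpha^*(z)]$. Define the nested gates

$$
S_\alpha=\{z:\alpha^*(z)<\alpha\}\subseteq\Omega,\qquad\alpha\in[\alpha_0,1].
$$

Before the stream starts, draw $T$ independent unlabeled clean inputs. Their values of $\alpha^*$, together with the value $1$, form a grid of $m=T+1$ weights, counted with repetition. We run the classifier with the gates $S_\alpha$ at these weights.

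**Definition 7.** Step $t$ is *$\alpha$-safe* if $y_t$ is the unique maximizer of both $h^\alpha(z_t)$ and $h(z_t)$. Let $U_\alpha$ count the steps that are not $\alpha$-safe, and let $A_\alpha$ count the attacked steps among them. Let $\nu_\alpha=\nu(\{f_\alpha\ne f_{\alpha_0}\})$.

Under Assumption 1 or 2, Lemma 1 and Theorem 2 show that a step is $\alpha$-safe whenever

$$
f_1(x_t)=y_t\quad\text{and}\quad\|\delta_t\|<r^\alpha(x_t). \tag{8}
$$

Thus $U_\alpha$ and $A_\alpha$ count only steps that the fixed-weight certificate leaves uncovered.

**Theorem 8 (main result).** *Let $\alpha_0\in[0,1]$, $s\in(0,1]$, $\rho\in(0,1)$, and*

$$
\Gamma=13\beta\sqrt{T\log\frac{8T(T+1)}{s\rho}}.
$$

*The closed-loop mixed classifier has the following properties.*

*(a) Under Assumption 1 or 2, it predicts $f_1(x_t)$ at every step with $\|\delta_t\|<r^{\alpha_0}(x_t)$.*

*(b) If no step is attacked, then with probability at least $1-\rho$ all of its predictions equal those of $f_{\alpha_0}$.*

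*(c) For arbitrary $g,h$ and every attack, with probability at least $1-\rho$, the following hold simultaneously for all $\alpha\in[\alpha_0,1]$:*

$$
N\le N_0+(1+s)A_\alpha+\frac{(1+s)^2}{4s}\,T\nu_\alpha+\Gamma, \tag{9}
$$

$$
N\le U_\alpha+\frac{(1+s)^2}{4s}\,T\nu_\alpha+\Gamma. \tag{10}
$$

*Proof.* In (a), Lemma 1 and Theorem 2 give $f_{\alpha_0}(z_t)=f_1(z_t)=f_1(x_t)$, so the coin is irrelevant. Part (b) is Lemma 5, applied conditionally on the grid.

For (c), we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). It states that the empirical distribution function of $T$ independent, identically distributed samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2T\gamma^2}$. Apply it to the sampled values of $\alpha^*$ with $\gamma=\sqrt{\Lambda/(2T)}$. The failure probability is at most $2e^{-\Lambda}\le\rho/4$. Assume that this bound and the conclusion of Lemma 6 both hold.

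Given $\alpha$, let $\alpha'$ be the smallest grid weight with $\alpha'\ge\alpha$. No sampled value lies in $[\alpha,\alpha')$, and $S_\alpha\subseteq\{f_\alpha\ne f_{\alpha_0}\}$. Hence

$$
\nu(S_{\alpha'})\le\nu(S_\alpha)+2\gamma\le\nu_\alpha+\sqrt{2\Lambda/T}.
$$

Consider an $\alpha$-safe step, so that $f_1(z_t)=y_t$. If $z_t\in\Omega$, then the class $f_{\alpha_0}(z_t)$ differs from $y_t$ and does not maximize $h^\alpha(z_t)$. Thus $z_t\in S_\alpha\subseteq S_{\alpha'}$. Every $\alpha$-safe step is therefore protected by $S_{\alpha'}$, which gives $A(S_{\alpha'})\le A_\alpha$ and $U(S_{\alpha'})\le U_\alpha$. Lemma 6 and $11+\sqrt2\le13$ yield (9) and (10). ∎

For $\alpha_0>\frac12$, parts (a) and (b) recover the guarantee of Bai et al. (2024a), with the larger RS radius of Theorem 2. Part (c) adds a guarantee at every larger weight. It remains informative for $\alpha_0\le\frac12$, where their theorems certify nothing. In particular, $\alpha_0=0$ keeps the full clean accuracy of $g$.

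Three special cases are useful. First, $s=\frac13$ gives

$$
N\le N_0+\tfrac43\inf_\alpha\,(A_\alpha+T\nu_\alpha)+\Gamma.
$$

Second, taking $\alpha=\alpha_0$ in (9) shows that $n$ attacked steps add at most $(1+s)n+\Gamma$ errors. An attacker thus cannot cheaply force a costly, lasting retreat to the robust model.

Third, take $s=1$ and $\rho=1/T$. By (8) and (10), for every $\epsilon$ and every attack with $\|\delta_t\|\le\epsilon$, the expected accuracy is at least

$$
\sup_{\alpha\ge\alpha_0}\Big(\mathbb P_{\mathcal D}\big[f_1(x)=y,\ r^\alpha(x)>\epsilon\big]-\nu_\alpha\Big)-O\Big(\sqrt{\tfrac{\log T}{T}}\Big). \tag{11}
$$

The comparison extends beyond convex mixtures. For any classifier $f$, such as a MixedNUTS or ACES model built on $h$, consider the gate $\{z\in\Omega:f(z)=f_1(z)\}$. It protects every step on which $f$ and $f_1$ are both correct, and its measure is at most $\nu(\{f\ne f_{\alpha_0}\})$. Lemma 6 handles any $m$ such competitors at once, with $m$ entering the bound only through $\log m$.

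## 4 Optimality and Comparison with Memoryless Classifiers

### 4.1 The Coefficients Cannot Be Improved

In this section, $\alpha_0=0$. A *procedure* may be randomized, may know $\mathcal D$, may output any class, and may see all of $z_1,\dots,z_T$ before predicting. It does not see the labels or the perturbations. Taking $\rho=1/T$ in Theorem 8 gives (9) and (10) in expectation with remainder $o(T)$.

**Theorem 9.** *Let $s\in(0,1]$, $\beta'<\frac{(1+s)^2}{4s}$, and $0<\pi\le\frac{2s}{1+3s}$. There exist a number of classes, a distribution $\mathcal D$, a model $g$ with zero clean error, and a model $h$ satisfying Assumption 2, such that $\nu_1=\pi$ and the following hold.*

*(a) No procedure satisfies $\mathbb EN\le(1+s)\mathbb EA_\alpha+\beta'T\nu_\alpha+o(T)$ for all attacks and both $\alpha\in\{0,1\}$.*

*(b) Every procedure with $\mathbb EN=o(T)$ on clean streams has $\mathbb EN\ge\mathbb EU_1+T\nu_1-o(T)$ under some attack.*

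*(c) Every memoryless, possibly randomized classifier with clean error $e$ has error rate at least $(1-\pi)(1-e/\pi)$ under an attack with $A_1=0$.*

*Proof.* Let $\lambda=\frac{1+s}{2s}\ge1$, so that $\pi\le\frac1{1+\lambda}$. Choose $n\ge2$ with $\lambda^2/n<\beta-\beta'$. The classes are the elements of $\mathbb Z_n$ and one further class $*$.

Take $d=n+1$, and let $\bar h$ be the softmax function. For $j\in\mathbb Z_n$, let $v_j$ be the $j$th coordinate vector. Monotonicity gives $h_j(v_j)>\frac1{n+1}$, and the other entries of $h(v_j)$ are equal by symmetry. Hence $f_1(v_j)=j$ and $r^1(v_j)>0$. Pick $v_j'\ne v_j$ with $\|v'_j-v_j\|_2<r^1(v_j)$.

Let $\mathcal D$ put mass $(1-\pi)/n$ on each $(v_j,j)$ and mass $\pi/n$ on each $(v_j',*)$. Let $g$ classify these $2n$ points correctly. Then $N_0=0$, $\nu_0=0$, and $\nu_1=\pi$.

(a) For $k\in\mathbb Z_n$, attack $k$ independently moves each occurrence of $v_j$ to $v'_{j+k}$ with probability $\lambda\pi/(1-\pi)$. The law of the observed stream does not depend on $k$, and it contains $(1+\lambda)\pi T$ primed points in expectation. Given the stream, the label behind an observation $v_j'$ is $*$ with probability $\frac1{1+\lambda}$ and $j-k$ otherwise.

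Let $a$ be the expected number of primed observations answered with $*$, divided by $(1+\lambda)\pi T$. Define $b_k$ likewise for observations $v_j'$ answered with $j-k$. These numbers are the same under all $n$ attacks, and $a+\sum_kb_k=1$. Under attack $k$,

$$
\mathbb EN\ge\pi T\big[(1-a)+\lambda(1-b_k)\big]. \tag{12}
$$

Suppose that the procedure satisfies the stated bound. Some $k$ has $b_k\le1/n$, and $\mathbb EA_0\le\lambda\pi T$ under that attack. The bound at $\alpha=0$ and (12) imply

$$
1-a\le\lambda(s+1/n)+o(1).
$$

Under attack $0$, all attacked steps satisfy (8) with $\alpha=1$, so $A_1=0$. Since $1-b_0\ge a$, the bound at $\alpha=1$ and (12) imply

$$
\beta'\ge\lambda-(\lambda-1)(1-a)-o(1)\ge\lambda(1+s-s\lambda)-\frac{\lambda^2}n-o(1)=\beta-\frac{\lambda^2}n-o(1).
$$

This contradicts the choice of $n$.

(b) Move each $v_j'$ to $v_j$, and move each $v_j$ to $v_j'$ independently with probability $\pi/(1-\pi)$. The observed stream has the clean law. The procedure therefore agrees with $f_0(z_t)$ on all but $o(T)$ steps in expectation. However, $f_0(z_t)$ is wrong on every attacked step, and there are $2\pi T$ of these in expectation. Finally, $\mathbb EU_1=T\nu_1=\pi T$.

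(c) Let $a$ be the probability of answering $*$ at $v_j'$, averaged over $j$. Then $e\ge\pi(1-a)$. Moving every $v_j$ to $v_j'$ gives $A_1=0$ and an error rate of at least $(1-\pi)a$. ∎

Part (a) shows that (9) has the optimal coefficients for every $s$, among bounds valid for any number of classes. Part (b) shows that (10) is attained at $s=1$. The deduction of $\nu_\alpha$ in (11) is thus an unavoidable price for keeping the clean accuracy of $g$. In part (c), a memoryless classifier with the clean accuracy of $g$ has attacked error at least $1-\pi$, whereas (9) with $s=1$ gives $\pi+o(1)$.

### 4.2 An Example with an Inherent Trade-Off

Tsipras et al. (2019) consider a uniform label $y\in\{\pm1\}$. The first feature equals $y$ with probability $0.95$ and $-y$ otherwise. There are $n$ further independent features with law $\mathcal N(\theta y,1)$. Their Theorem 2.1 states that a classifier with clean error at most $e$ has robust accuracy at most $19e$ against $\ell_\infty$ attacks of radius $\epsilon\ge2\theta$. Its proof makes attacked inputs imitate clean ones, an idea that Theorem 9 also uses.

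Take $\theta=3.1/\sqrt n$ and $2\theta\le\epsilon<1$. Let $g$ predict the sign of the average Gaussian feature, so that its clean error is below $0.1\%$. Let $h_{\pm1}(x)=\frac12(1\pm\bar x_1)$, where $\bar x_1$ is the first feature clipped to $[-1,1]$. Then $r^1(x)=1$ on the data, $f_1$ has accuracy $95\%$, and $\nu_1\le0.051$. Their theorem and (11) give the following comparison.

| Classifier | Clean accuracy | Accuracy under worst-case attack |
|---|---|---|
| Any memoryless classifier, including every $f_\alpha$ | if at least 99.9% | then at most 1.9% |
| Closed-loop mixed classifier, as $T\to\infty$ | at least 99.9% | at least 89.9% |

## 5 Conclusions

This work replaces the fixed weight of the mixed classifier with label-free feedback. The resulting classifier preserves the clean predictions and the per-input certificate of any nominal weight. It also inherits a cumulative certificate from every larger weight, with optimal coefficients. The analysis assumes independent clean inputs and, as in Bai et al. (2024a), exact evaluation of $h$. We have not optimized the remainder $\Gamma$ or tested the method on trained networks. Extending the guarantee to the dependent inputs generated by a dynamical system is a natural next step.

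## Appendix A. Proof of Theorem 2

For $v\ge0$, define

$$
P(v)=\Phi\big(\Phi^{-1}(h_y(x))-v\big),\qquad Q(v)=\Phi\big(\Phi^{-1}(h_{y'}(x))+v\big).
$$

The function $P-Q$ is continuous and strictly decreasing. It exceeds $\mu$ at $0$ and tends to $-1$. Hence (4) has a unique solution $r=\sigma v^\star>0$.

*Validity.* Under Assumption 2, each map $z\mapsto\Phi^{-1}(h_i(z))$ is $\frac1\sigma$-Lipschitz (Salman et al., 2019, Lemma 2). If $\|z-x\|_2=\sigma v<r$, then $h_y(z)\ge P(v)$ and $h_i(z)\le Q(v)$ for all $i\ne y$. Thus $h_y(z)-h_i(z)>\mu$.

*Optimality.* Fix a unit vector $e$, and let $\zeta(z)=\langle z-x,e\rangle/\sigma$. Let $\bar h$ put all its mass on $y$ where $\zeta\le\Phi^{-1}(h_y(x))$, and all its mass on $y'$ where $\zeta>\Phi^{-1}(1-h_{y'}(x))$. On the slab between these regions, which is empty when $c=2$, distribute the mass among the other classes in proportion to $h_i(x)$.

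The smoothed model takes the prescribed value $h(x)$ at $x$. At $x+\sigma ve$, its entries for $y$ and $y'$ are exactly $P(v)$ and $Q(v)$. Let $g$ take its prescribed value at $x$ and put all its mass on $y'$ at distance $r$ or more from $x$. For every $v>v^\star$,

$$
h_y^\alpha(x+\sigma ve)-h_{y'}^\alpha(x+\sigma ve)=\alpha\big(P(v)-Q(v)\big)-(1-\alpha)<0.
$$

Hence no radius larger than $r$ is valid.

*Strict improvement.* Let $\alpha<1$ and $J(q)=\Phi'(\Phi^{-1}(q))$. Since $J''=-1/J<0$ on $(0,1)$ and $J(0)=J(1)=0$, every $q\in(0,1)$ satisfies

$$
J(\alpha q)>\alpha J(q),\qquad J(\alpha q+1-\alpha)>\alpha J(q).
$$

Define

$$
R(v)=\tfrac12\Big[\Phi^{-1}\big(\alpha P(v)\big)-\Phi^{-1}\big(\alpha Q(v)+1-\alpha\big)\Big].
$$

The radius (2) equals $\sigma R(0)$, and $R(v^\star)=0$. Using $P'=-J(P)$ and $Q'=J(Q)$, we obtain

$$
-R'=\frac12\left[\frac{\alpha J(P)}{J(\alpha P)}+\frac{\alpha J(Q)}{J(\alpha Q+1-\alpha)}\right]<1.
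$$

Integrating over $[0,v^\star]$ gives $\sigma R(0)<\sigma v^\star=r$. ∎
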